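\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Bagging with a Tuned Threshold is an Optimal Agnostic Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin bounds for boosting exceed the lower bound for arbitrary learning algorithms by logarithmic factors. These factors cannot be removed from a bound that holds for all voting classifiers. We show that one simple procedure removes them for every boosting algorithm and at every noise level: run the algorithm on polylogarithmically many bootstrap samples, let the resulting classifiers vote, and choose the threshold of the vote on held-out data. If the runs leave on average at most a $\tau$ fraction of their training points with margin below $\theta$, then the out-of-sample error is $\tau+O(\sqrt{\tau\eps}+\eps)$ with probability $1-\delta$. Here $\eps=(d/\theta^2+\ln(1/\delta))/m$, where $d$ is the VC-dimension of the base class and $m$ is the sample size. This matches the lower bound of Gr{\o}nlund, Kamma, Larsen, Mathiasen and Nelson (2019).

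Applied to empirical risk minimization, the same procedure is an agnostic PAC learner with optimal excess error for all $d$, $m$, $\delta$ and all best-in-class errors bounded away from $1/2$. It makes $O(\ln^3 m\,\ln(2/\delta))$ calls to the minimizer. This error was recently attained by orienting an exponentially large graph. To the best of our knowledge, no optimal learner using even polynomially many calls was known.
\end{abstract}

\section{Introduction}
A boosting algorithm such as AdaBoost~\cite{FS97} receives a sample $S$ of $m$ examples, drawn independently from an unknown distribution $\D$ over $\Xs\times\{-1,1\}$. It returns a \emph{voting classifier}, that is, a convex combination $f$ of hypotheses from a base class $\H\subseteq\{-1,1\}^\Xs$. We write $C(\H)$ for the set of voting classifiers. The prediction at $x$ is $\sign(f(x))$, where $\sign(0)=1$, and the \emph{margin} of an example $(x,y)$ is $yf(x)$. For a classifier $h$ we write $\er_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y]$.

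Starting with Schapire et al.~\cite{SFBL98}, a long line of work has bounded the out-of-sample error in terms of the training margins. Let $\tau$ be the fraction of training points with margin below $\theta$. The $k$th margin bound of Gao and Zhou~\cite{GZ13} says that with high probability every $f\in C(\H)$ has error at most
\begin{equation}\label{eq:kth}
\tau+O\left(\sqrt{\tau\cdot\frac{\ln|\H|\ln m}{\theta^2m}}+\frac{\ln|\H|\ln m}{\theta^2m}\right).
\end{equation}
Gr{\o}nlund et al.~\cite{GKLMN19} complemented this with two lower bounds. The first says that for a suitable $\H$, every algorithm can be forced to have error
\begin{equation}\label{eq:lower}
\tau+\Omega\left(\sqrt{\tau\cdot\frac{\ln|\H|}{\theta^2m}}+\frac{\ln|\H|}{\theta^2m}\right),
\end{equation}
even though some voting classifier has margin $\theta$ on all but a $\tau$ fraction of the sample. The second says that the $\ln m$ in the last term of~\eqref{eq:kth} is necessary if the bound is to hold for all voting classifiers. They asked whether specific algorithms can avoid this factor.

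For $\tau=0$ the situation is now well understood. AdaBoost does lose a logarithmic factor~\cite{HLR23,Hog26}, whereas a majority of voting classifiers trained on different subsamples does not~\cite{LR22,Lar23}. For $\tau>0$ there is an obstacle. A majority vote can err almost twice as often as its average member. This costs nothing when $\tau=0$, but the coefficient of $\tau$ in~\eqref{eq:lower} is exactly one.

The same obstacle arises without margins, in agnostic PAC learning. Let $\H$ have VC-dimension $d$, and now let $\tau=\inf_{h\in\H}\er_\D(h)$. For $\tau$ bounded away from $1/2$, the best error that can be guaranteed with probability $1-\delta$ is
\begin{equation}\label{eq:agn}
\tau+\Theta\left(\sqrt{\tau\cdot\frac{d+\ln(1/\delta)}{m}}+\frac{d+\ln(1/\delta)}{m}\right).
\end{equation}
The lower bound is classical~\cite{EHKV89,DL95}. Empirical risk minimization (ERM) does not attain it, nor does any other learner that outputs a member of $\H$~\cite{HLZ24}. The upper bound was proved only recently, by Mathiasen, Qian and Zhivotovskiy~\cite{MQZ26}, whose learner orients the edges of the Boolean cube of all labelings of the sample. By efficient aggregation of ERMs, it was known how to obtain~\eqref{eq:agn} with $2.1\tau$ in place of the leading $\tau$~\cite{AHV25}.

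\subsection{Our Results}
We resolve both problems with Breiman's bagging~\cite{Bre96}, changed in one respect: the threshold of the vote is learned. Let $\A$ be any (randomized) algorithm that maps a sequence of examples to a real-valued function. Given two independent samples $S,V\sim\D^m$ and an integer $B$, \emph{threshold bagging} proceeds as follows.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{enumerate}
\item For $b=1,\dots,B$, draw $m$ examples from $S$ uniformly with replacement. Call this bootstrap sample $T_b$, and let $f_b=\A(T_b)$.
\item Let $F(x)=\frac1B\sum_b\sign(f_b(x))$, and let $h_u(x)=\sign(F(x)-u)$ for $u\in\mathbb{R}$.
\item Among the classifiers $h_u$, return one with the fewest errors on $V$. Call it $\hat h$.
\end{enumerate}
\end{minipage}}
\end{center}

There are at most $B+2$ distinct classifiers in the last step. Denote the average training margin error of the runs by
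\[
\hat\tau_\theta=\frac1B\sum_{b=1}^B\ \Pr_{(x,y)\sim T_b}[yf_b(x)<\theta].
\]
Throughout, $C$ is a sufficiently large universal constant and $\delta\in(0,1)$. Our first theorem is the $k$th margin bound without its logarithms.

\begin{theorem}\label{th:margin}
Let $\H$ have VC-dimension $d\ge1$, let $\A$ be any algorithm with outputs in $C(\H)$, and let $B\ge C\ln^6(2m)\ln(2/\delta)$. For every distribution $\D$, every $\theta\in(0,1]$ and every $\tau\in[0,1]$, the following holds with probability at least $1-\delta$. If $\hat\tau_\theta\le\tau$, then
\begin{equation}\label{eq:main}
\er_\D(\hat h)\le\tau+O\left(\sqrt{\tau\cdot\frac{d/\theta^2+\ln(1/\delta)}{m}}+\frac{d/\theta^2+\ln(1/\delta)}{m}\right).
\end{equation}
\end{theorem}

The theorem makes no assumption on how $\A$ works. It applies to AdaBoost and to every heuristic that outputs a voting classifier, and it rewards whatever margins the heuristic obtains. The procedure is told neither $\theta$ nor $\tau$.

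Our second theorem concerns algorithms that minimize the training loss, counting repeated examples with multiplicity.

\begin{theorem}\label{th:agnostic}
Let $\H$ have VC-dimension $d\ge1$, and let $\D$ be any distribution.
\begin{enumerate}
\item Let $\A$ be any ERM for $\H$, let $\tau=\inf_{h\in\H}\er_\D(h)$, and let $B\ge C\ln^3(2m)\ln(2/\delta)$. With probability at least $1-\delta$,
\[
\er_\D(\hat h)\le\tau+O\left(\sqrt{\tau\cdot\frac{d+\ln(1/\delta)}{m}}+\frac{d+\ln(1/\delta)}{m}\right).
\]
\item Let $\theta\in(0,1]$, and let $\A$ return an $f\in C(\H)$ with the fewest training margins below $\theta$. Let $\tau=\inf_{f\in C(\H)}\Pr_\D[yf(x)<\theta]$, and let $B\ge C\ln^6(2m)\ln(2/\delta)$. Then~\eqref{eq:main} holds with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The first part attains the optimal error~\eqref{eq:agn} with polylogarithmically many calls to an ERM. In particular, it lowers the constant $2.1$ to $1$ for an aggregation of ERMs, as asked in~\cite{AHV25}. The second part matches~\eqref{eq:lower} up to constant factors, since $d\le\lg|\H|$. In the margin setting our output is a vote of voting classifiers, as in~\cite{LR22}, and need not itself be the sign of a member of $C(\H)$. The proof of~\eqref{eq:lower} makes no use of the form of the output, so it covers such classifiers.

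Both theorems follow from a statement about arbitrary real-valued classes. Below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

\begin{theorem}\label{th:general}
Let $\F\subseteq\mathbb{R}^\Xs$, $\theta>0$ and $D\ge1$ satisfy
\begin{equation}\label{eq:rad}
\E_\sigma\sup_{f\in\F}\Big|\sum_{i=1}^k\sigma_if(x_i)\Big|\le\theta\sqrt{Dk}\qquad\text{for all $k$ and all $x_1,\dots,x_k\in\Xs$.}
\end{equation}
Let $\A$ have outputs in $\F$, and let $B\ge C\ln^6(2m)\ln(2/\delta)$. For every $\D$ and every $\lambda\in(0,1]$, with probability at least $1-\delta$,
\[
\er_\D(\hat h)\le(1+\lambda)\hat\tau_\theta+C\cdot\frac{D+\ln(1/\delta)}{\lambda m}.
\]
If $\F\subseteq\{-1,1\}^\Xs$ and $\theta=1$, then $B\ge C\ln^3(2m)\ln(2/\delta)$ suffices.
\end{theorem}

For example, linear functions of norm at most one on the unit ball of a Hilbert space satisfy~\eqref{eq:rad} with $D=\theta^{-2}$ for $\theta\le 1$. The theorem therefore also removes the logarithms from margin bounds for support vector machines.

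\subsection{Related Work}
The logarithmic factors in uniform margin bounds have been studied further in~\cite{GKL20,LS25,Hog26}. For $\tau=0$, the optimal PAC bound is due to Hanneke~\cite{Han16}, building on Simon~\cite{Sim15}. Larsen~\cite{Lar23} proved that ordinary bagging attains it, and Larsen and Ritzert~\cite{LR22} obtained the optimal bound for boosting. From these works we take the idea of applying a logarithm-free deviation bound only inside a region where many voters err. Level sets of the probability of error were used by Aden-Ali et al.~\cite{AHLZ24} to analyze the majority of three ERMs.

For $\tau>0$, Hanneke, Larsen and Zhivotovskiy~\cite{HLZ24} attained~\eqref{eq:agn} when $\tau$ exceeds $d/m$ by a polylogarithmic factor, and \cite{MQZ26} covered the full range. Zou~\cite{Zou26} determined the optimal agnostic sample complexity of partial concept classes, which include large-margin classifiers. These papers construct learners specifically to reach the optimal rate. Our contribution is that the rate is reached by an efficient black-box procedure, with a guarantee that applies to every underlying algorithm.

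To pass from a leave-one-out bound to high probability, we use the forward and backward martingales of Aden-Ali et al.~\cite{ACSZ23}. A conversion of this kind, followed by a choice of threshold on held-out data, also appears in~\cite{MQZ26}.

\section{Proof Overview}\label{sec:overview}
We first describe the argument for an ERM, and then state the lemma on which the full proof rests.

\paragraph{Discounting Small Minorities.}
Suppose that a $g$ fraction of the voters err on an example. A random voter errs with probability $g$, but it is a proper learner and so it is suboptimal. The majority can be worse. Take three hypotheses, each wrong on a different pair out of three points of mass $\tau/2$. Each has error $\tau$, and their majority has error $3\tau/2$. We use a rule between the two. If the threshold is uniform in $[-1+2\lambda,1-2\lambda]$, then the probability of error is at most
\[
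\frac{(g-\lambda)_+}{1-2\lambda},\qquad\text{where }a_+=\max\{a,0\}.
\]
This loses a factor $1+O(\lambda)$, and in return it subtracts $\lambda$ at every example where $g>\lambda$.

\paragraph{The Discount Pays for Overfitting.}
Fix $t$ examples on which some hypothesis errs $\tau t$ times, and train on a random subset that contains each example with probability $1/2$. Let $g_i$ be the probability of erring on example $i$ given that it is left out, and let $g_i'$ be the same probability given that it is included. For an ERM we have $\sum_ig_i'\le\tau t$. For any \emph{fixed} set $Z$, the sum $\sum_{i\in Z}(g_i-g_i')$ is twice the correlation of the errors in $Z$ with the random signs that define the subset. It is therefore $O(\sqrt{d|Z|})$, with no logarithm. The set $Z=\{i:g_i>\lambda\}$ is fixed, since the subset has been averaged out. Hence
\[
\sum_i(g_i-\lambda)_+\le\tau t+O(\sqrt{d|Z|})-\lambda|Z|\le\tau t+O(d/\lambda).
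\]
Optimizing $\lambda$ gives the rate~\eqref{eq:agn} for the leave-one-out error.

\paragraph{High Probability and Few Voters.}
A leave-one-out bound yields a high-probability bound on the average error over prefixes of the sample. The bagged vote is an average of votes on random prefixes, and $(g-\lambda)_+$ is convex. Jensen's inequality therefore transfers the bound to bagging itself.

With few voters we cannot distinguish very small values of $g$ from zero. We therefore discount values below $1/\Lambda$ only by a factor $1-\lambda\Lambda$, where $\Lambda$ is polylogarithmic. This weaker discount is still large enough to pay for an ordinary union bound on those examples.

\paragraph{The Main Lemma.}
Let $\F,\theta,D$ be as in Theorem~\ref{th:general}. For $z=(x,y)$ define three losses $\ell_f\le r_f\le\ell^\theta_f$ by
\[
\ell_f(z)=\one[yf(x)\le0],\qquad r_f(z)=\min\{1,(1-yf(x)/\theta)_+\},\qquad\ell^\theta_f(z)=\one[yf(x)<\theta].
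\]
We add a symbol $\bot$ to $\F$ and let all three of its losses be zero. With $\Delta=9D$ and a suitable $\Lambda\ge\max\{1,\ln m\}$, the following two properties hold (see Claim~\ref{c:props}).
\begin{itemize}
\item[(P1)] For all examples $z_1,\dots,z_k$ we have $\E_\sigma\sup_f|\sum_i\sigma_ir_f(z_i)|\le\sqrt{\Delta k}$.
\item[(P2)] Every set of at most $2m$ examples has a family $\N$ of at most $e^{\Delta\Lambda}$ subsets such that for every $f$, some $A\in\N$ satisfies $\ell_f\le\one_A\le\ell_f^\theta$ on that set.
\end{itemize}
For $\lambda\in(0,1/16]$ define
\[
\eta=\min\{1,\lambda\Lambda\},\qquad\kappa=\lambda/\eta=\max\{\lambda,1/\Lambda\},\qquad\chi(g)=\max\{g-\lambda,\ (1-\eta)g\}.
\]
The function $\chi:[0,1]\to[0,1]$ is convex. The first expression attains the maximum exactly when $g\ge\kappa$.

A \emph{rule} maps a sequence $T$ of $m$ examples and a random seed to some $f_T\in\F\cup\{\bot\}$. We write $\tau_T$ for the average of $\ell^\theta_{f_T}$ over $T$.

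The \emph{pattern} $\omega$ of a bootstrap sample consists of the seed and the partition of the $m$ draws into blocks that received the same index. Let $n(\omega)$ be the number of blocks, and let $\mu(\omega)\ge1$ be the sum of the cubes of the block sizes, divided by $m$. An \emph{$\omega$-sample} from $z_1,\dots,z_t$, where $t\ge n(\omega)$, is obtained by assigning distinct uniformly random indices in $[t]$ to the blocks. Conditioned on its pattern being $\omega$, a bootstrap sample from $S$ is an $\omega$-sample from $S$.

\begin{lemma}\label{l:loo}
Fix a rule, a pattern $\omega$ with $n(\omega)\le3m/4$, and examples $z_1,\dots,z_t$ with $7m/8<t\le m$. Let $g_i=\E[\ell_{f_T}(z_i)]$, where $T$ is an $\omega$-sample from all the examples but the $i$th. Let $\tau=\E[\tau_T]$, where $T$ is an $\omega$-sample from all $t$ examples. Then
\[
\frac1t\sum_{i=1}^t\chi(g_i)\le\tau+\frac{100\,\mu(\omega)\Delta}{\lambda t}.
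\]
\end{lemma}

\section{Generalization Bounds for Threshold Bagging}
In this section we derive the three theorems from Lemma~\ref{l:loo}, which is proved in Section~\ref{sec:loo}. We make the usual measurability assumptions. We also assume $m\ge20$, since otherwise the bounds are trivial. We will repeatedly use the inequality
\begin{equation}\label{eq:mgf}
\E[e^{sX}]\le\exp\big((e^s-1)\E[X]\big)\qquad\text{for $X\in[0,1]$ and $s\in\mathbb{R}$.}
\end{equation}
We start by showing that Theorem~\ref{th:general} implies the other two.

\begin{proof}[Proof of Theorems~\ref{th:margin} and~\ref{th:agnostic}]
A class $\H$ of VC-dimension $d\ge 1$ satisfies $\E\sup_{h\in\H}|\sum_{i\le k}\sigma_ih(x_i)|=O(\sqrt{dk})$, see \cite[Sections~2.6 and~2.14]{VW96}. The supremum over $C(\H)$ is the same. Thus~\eqref{eq:rad} holds with $D=O(d/\theta^2)$. Choosing $\lambda=\min\{1,\sqrt{(D+\ln(1/\delta))/(\tau m)}\}$ in Theorem~\ref{th:general} gives Theorem~\ref{th:margin}.

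For Theorem~\ref{th:agnostic}, take $\F=\H$ and $\theta=1$ in the first part, and $\F=C(\H)$ in the second. Fix $f^*\in\F$ with $\E_\D[\ell^\theta_{f^*}]\le\tau+1/m$. On each bootstrap sample, the output of $\A$ has no more margin errors than $f^*$. Apply Jensen's inequality to the average over $b$, then~\eqref{eq:mgf} to the bootstrap draws, and then~\eqref{eq:mgf} to $S$. For $\lambda\le1$ this gives
\[
\E[e^{\lambda m\hat\tau_\theta}]\le\exp\big((e^{e^\lambda-1}-1)(\tau m+1)\big)\le\exp\big((\lambda+4\lambda^2)(\tau m+1)\big).
\]
Hence $\hat\tau_\theta\le(1+4\lambda)(\tau+1/m)+\ln(2/\delta)/(\lambda m)$ with probability at least $1-\delta/2$. Theorem~\ref{th:general}, with failure probability $\delta/2$ and the same $\lambda$ as above, completes the proof.
\end{proof}

The rest of the section proves Theorem~\ref{th:general}. We first verify the two properties of the losses.

\begin{claim}\label{c:props}
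Properties (P1) and (P2) hold with $\Delta=9D$ and $\Lambda=O(\ln^2m)$. If $\F\subseteq\{-1,1\}^\Xs$ and $\theta=1$, they hold with $\Lambda=O(\ln m)$.
\end{claim}
\begin{proof}
For $f\ne\bot$, the value $1-r_f(x,y)$ is a $1$-Lipschitz function of $yf(x)/\theta$ that vanishes at zero. By the contraction inequality \cite[Theorem~4.12]{LT91}, such a function increases the expected supremum by a factor of at most two. The left side of (P1) is thus at most $\sqrt k+2\sqrt{Dk}\le\sqrt{9Dk}$.

If the functions $r_f$ shatter $k$ examples at scale $\gamma$, then $\gamma k\le\sqrt{\Delta k}$ by (P1). Their fat-shattering dimension at any constant scale is therefore $O(\Delta)$. Alon et al.~\cite{ABCH97} showed that a $[0,1]$-valued class with fat-shattering dimension at most $p\ge1$ at a small enough constant scale has, on any $k$ points, a $1/4$-cover in the maximum norm of size $\exp(O(p\ln^2(2k)))$. For each member $\tilde r$ of this cover, put the set $\{\tilde r\ge1/2\}$ in $\N$. Since $\ell_f=1$ implies $r_f=1$, and $\ell_f^\theta=0$ implies $r_f=0$, this proves (P2).

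In the binary case the three losses coincide, and~\eqref{eq:rad} bounds the VC-dimension by $D$. Sauer's lemma then gives (P2).
\end{proof}

From now on fix $\lambda\in(0,1/16]$, and write $L=\ln(1/\delta)$ and $\eps=(\Delta+L)/m$. We use $\E_z$ for expectation over a fresh example $z\sim\D$. Let $G(z)=\frac1B\sum_b\ell_{f_b}(z)$, which is at least the fraction of voters that err on $z$. The main step is the following.

\begin{lemma}\label{l:finite}
If $B\ge4\Lambda^3(1+L)$, then with probability at least $1-4\delta$,
\[
\E_z[(G(z)-4\lambda)_+]\le\frac{\hat\tau_\theta}{1-4\lambda}+\frac{630\,\eps}{\lambda}.
\]
\end{lemma}

To deduce the theorem from the lemma, we need to know that selecting the threshold costs no logarithmic factor.

\begin{claim}\label{c:threshold}
Fix $F$. With probability at least $1-5\delta$ over $V$, we have $\er_\D(\hat h)\le e^\lambda\min_u\er_\D(h_u)+6L/(\lambda m)$.
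\end{claim}
\begin{proof}
Let $N(A)$ count the examples of $V$ in a set $A$, and let $A_1\subseteq A_2\subseteq\cdots$ be a fixed finite chain. We first show that with probability at least $1-2\delta$,
\begin{equation}\label{eq:chain}
(1-e^{-\lambda})m\D(A_j)\le\lambda N(A_j)+L\qquad\text{for all }j.
\end{equation}
Extend $V$ to an infinite i.i.d.\ sequence. Let $K$ be an independent Poisson variable with mean $m$, and let $N'$ count among the first $K$ examples. The increments of $N'(A_j)$ are independent Poisson variables, so $\exp((1-e^{-\lambda})m\D(A_j)-\lambda N'(A_j))$ is a martingale with mean one. By Doob's inequality, \eqref{eq:chain} fails for $N'$ with probability at most $\delta$. If it fails for $N$ and $K\le m$, then it fails for $N'$. Since $K$ is independent of $V$ and $\Pr[K\le m]\ge1/2$, we obtain~\eqref{eq:chain}.

The error set of $h_u$ is the disjoint union of $\{y=1,F(x)<u\}$ and $\{y=-1,F(x)\ge u\}$. As $u$ varies, each of these forms a finite chain. Let $h^*$ minimize $\er_\D(h_u)$, and let $N^*$ be its number of errors on $V$. By~\eqref{eq:mgf}, $\lambda N^*\le(e^\lambda-1)m\er_\D(h^*)+L$ with probability at least $1-\delta$. Since $\hat h$ makes at most $N^*$ errors on $V$, applying~\eqref{eq:chain} to both chains gives
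\[
(1-e^{-\lambda})m\er_\D(\hat h)\le(e^\lambda-1)m\er_\D(h^*)+3L.
\]
Divide by $(1-e^{-\lambda})m\ge\lambda m/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Draw $u$ uniformly from $[-1+8\lambda,1-8\lambda]$. If $h_u$ errs on $z=(x,y)$, then $yu\ge yF(x)\ge1-2G(z)$. This happens with probability at most $(G(z)-4\lambda)_+/(1-8\lambda)$. Therefore
\[
\min_u\er_\D(h_u)\le\frac{\E_z[(G(z)-4\lambda)_+]}{1-8\lambda}.
\]
For $\lambda\le1/16$ we have $e^\lambda/((1-8\lambda)(1-4\lambda))\le1+30\lambda$. Lemma~\ref{l:finite} and Claim~\ref{c:threshold} thus give $\er_\D(\hat h)\le(1+30\lambda)\hat\tau_\theta+O(\eps/\lambda)$ with probability at least $1-9\delta$. Replace $\lambda$ by $\lambda/30$ and $\delta$ by $\delta/9$. Claim~\ref{c:props} gives the stated conditions on $B$.
\end{proof}

It remains to prove Lemma~\ref{l:finite}. We first analyze the vote of infinitely many bootstrap samples, and then compare it with the finite vote.

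\subsection{The Infinite Vote}
For a rule and a sample $S$, let $g(z)=\E[\ell_{f_T}(z)\mid S]$ and $\bar\tau=\E[\tau_T\mid S]$, where $T$ is a bootstrap sample from $S$.

\begin{lemma}\label{l:infinite}
For every rule, with probability at least $1-\delta$ over $S\sim\D^m$,
\[
\E_z[\chi(g(z))]\le e^\lambda\bar\tau+620\,\eps/\lambda.
\]
\end{lemma}
\begin{proof}
Call a pattern \emph{good} if $n(\omega)\le3m/4$. For $m\ge20$ we have $\E[n(\omega)]=m(1-(1-1/m)^m)\le0.65m$. Changing one draw changes $n(\omega)$ by at most one, so its variance is at most $m/2$ by the Efron--Stein inequality. By Chebyshev's inequality, a pattern is good except with probability $50/m$. Moreover $\E[\mu(\omega)]\le5$, as this is the third moment of a binomial variable with parameters $m$ and $1/m$.

Fix a good $\omega$, and write $S=(z_1,\dots,z_m)$. For an $\omega$-sample $T$ from $z_1,\dots,z_t$, let $g^{(t)}(z)$ and $\tau^{(t)}$ be the expectations of $\ell_{f_T}(z)$ and $\tau_T$ over $T$. Both are symmetric in $z_1,\dots,z_t$. Let $I$ be the set of integers in $(7m/8,m]$, so that $|I|\ge m/8$. For $t\in I$ define
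\[
X_t=\chi(g^{(t-1)}(z_t)),\qquad R_t=\E_z[\chi(g^{(t-1)}(z))].
\]
Since $\E[X_t\mid z_1,\dots,z_{t-1}]=R_t$, repeated use of~\eqref{eq:mgf} gives
\begin{equation}\label{eq:forward}
\E\exp\Big(\sum_{t\in I}\big((1-e^{-\lambda})R_t-\lambda X_t\big)\Big)\le1.
\end{equation}

Next, let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_m$. These $\sigma$-algebras grow as $t$ decreases. The variable $X_t$ is $\mathcal G_{t-1}$-measurable, and $\tau^{(t)}$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the example $z_t$ is a uniform element of the multiset. Lemma~\ref{l:loo} therefore says that $\E[X_t\mid\mathcal G_t]\le\tau^{(t)}+c_\omega$, where $c_\omega=115\mu(\omega)\Delta/(\lambda m)$. Using~\eqref{eq:mgf} along this reversed filtration gives
\begin{equation}\label{eq:backward}
\E\exp\Big(\sum_{t\in I}\big(\lambda X_t-(e^\lambda-1)(\tau^{(t)}+c_\omega)\big)\Big)\le1.
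\end{equation}

Define
\[
W=\frac1{|I|}\sum_{t\in I}\big(R_t-e^\lambda(\tau^{(t)}+c_\omega)\big)
\]
if $\omega$ is good, and $W=0$ otherwise. Applying Cauchy--Schwarz to~\eqref{eq:forward} and~\eqref{eq:backward} shows that $\E\exp((1-e^{-\lambda})|I|W/2)\le1$. The coefficient of $W$ is at least $\lambda m/32$, so by Jensen's inequality $\E\exp(\lambda mW/32)\le1$. This holds for every $\omega$.

Now let $\omega$ be random, and let $\bar W$ be the expectation of $W$ given the multiset $S$. That is, $\bar W$ averages over the pattern and over the order of $S$. By Jensen's inequality $\E\exp(\lambda m\bar W/32)\le1$. Hence $\bar W\le32L/(\lambda m)$ with probability at least $1-\delta$.

It remains to bound $\bar W$ from below. For good $\omega$, an $\omega$-sample from a prefix of a random ordering of $S$ is an $\omega$-sample from $S$. Averaging over the order therefore turns $\tau^{(t)}$ into $\tau^{(m)}$, and $g^{(t-1)}$ into $g^{(m)}$. Averaging these over all patterns gives $\bar\tau$ and $g$. Since $\chi$ is convex and takes values in $[0,1]$, we obtain
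\[
\bar W\ge\E_z[\chi(g(z))]-\frac{50}{m}-e^\lambda\Big(\bar\tau+\frac{575\Delta}{\lambda m}\Big).
\]
The lemma follows from $575e^\lambda+50\lambda\le620$.
\end{proof}

\subsection{The Finite Vote}
We need a crude bound on how much a single run can overfit. Let $M=2\Lambda\eps/\lambda$. For a run of $\A$ on $T$ with output $f$, let $a=\E_z[\ell_f(z)]$, and let $\tau$ be the average of $\ell_f^\theta$ over $T$. Call the run \emph{typical} if $(1-2\lambda)a\le\tau+M$.

\begin{claim}\label{c:typical}
Over the choice of $S$, of a bootstrap sample $T$ and of the seed, the run is typical except with probability $\delta/m$.
\end{claim}
\begin{proof}
Let $\alpha=\lambda-2\lambda^2$ and $\beta=1-e^{-\lambda}$. Then $\alpha\le\beta$ and $e^\alpha-1\le\lambda-\lambda^2\le1-e^{-\beta}$. Draw an independent sample $S'\sim\D^m$, and let $\N$ be given by (P2) for $S\cup S'$. Write $S(A)$ for the number of examples of $S$ in $A$, and similarly for $S'$ and $T$. Applying Jensen's inequality, then (P2), and then~\eqref{eq:mgf} to the bootstrap draws, we get
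\[
\E e^{\alpha ma-\lambda m\tau}\le\E\sum_{A\in\N}e^{\alpha S'(A)-\lambda T(A)}\le\E\sum_{A\in\N}e^{\alpha S'(A)-\beta S(A)}.
\]
Swap the $i$th examples of $S$ and $S'$ with probability $1/2$, independently for each $i$. This changes neither their distribution nor $\N$. For fixed $A$, the $i$th pair contributes an expected factor of $1$, $e^{\alpha-\beta}$ or $(e^\alpha+e^{-\beta})/2$, each of which is at most one. The right side is thus at most $e^{\Delta\Lambda}$. The claim follows by Markov's inequality, as $\lambda mM\ge\Delta\Lambda+\ln m+L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:finite}]
Call a run \emph{active} if it is typical and $(1-4\lambda)a>\tau$. Combining these two conditions shows that an active run has
\begin{equation}\label{eq:active}
a\le\frac{M}{2\lambda}\qquad\text{and}\qquad0\le a-\frac{\tau}{1-4\lambda}\le2M.
\end{equation}
Consider the rule that outputs $\A(T)$ when the run is active, and $\bot$ otherwise. This rule is used only in the analysis. It depends on the fixed distribution $\D$, but it depends on $S$ only through $T$, so Lemma~\ref{l:infinite} applies. Let $g$ and $\bar\tau$ refer to this rule, and fix an $S$ that satisfies the conclusion of that lemma. The $B$ runs are now independent and identically distributed.

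Let $\ell_b$ and $\tau_b$ be the loss function and the training margin error of the rule on $T_b$. Both are zero when the run is not active. Define
\[
\hat g=\frac1B\sum_b\ell_b,\qquad Z=\{z:g(z)>2\kappa\},\qquad\phi=1-\eta\one_{Z^c}.
\]

We first bound $(\hat g-4\lambda)_+$ by an affine function of $\hat g$. Call $z$ \emph{bad} if either $z\in Z$ and $\hat g(z)<\kappa$, or $z\notin Z$ and $\hat g(z)>4\kappa$. By the Chernoff bound and $\kappa\ge1/\Lambda$, each $z$ is bad with probability at most $e^{-B\kappa/4}\le\delta/m$. With probability at least $1-\delta$, the bad examples thus have mass at most $1/m$. Every other $z$ satisfies
\[
(\hat g(z)-4\lambda)_+\le\hat g(z)\phi(z)-\lambda\one_Z(z).
\]
Inside $Z$ this follows from $\hat g\ge\kappa\ge\lambda$, and outside $Z$ it follows from $\eta\hat g\le4\lambda$. At a bad example the inequality fails by at most one. Setting $Y_b=\E_z[\ell_b\phi]-\tau_b/(1-4\lambda)$, we conclude that
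\begin{equation}\label{eq:linear}
\E_z[(\hat g-4\lambda)_+]\le\frac1B\sum_b\frac{\tau_b}{1-4\lambda}+\frac1B\sum_bY_b-\lambda\D(Z)+\frac1m.
\end{equation}

We next bound the average of the $Y_b$. By the definition of $\chi$, we have $g\phi-\lambda\one_Z\le\chi(g)$ everywhere. Since $e^\lambda\le1/(1-4\lambda)$, our choice of $S$ gives
\[
\E[Y_b]\le\lambda\D(Z)+620\,\eps/\lambda.
\]
By~\eqref{eq:active} and $\eta\le\lambda\Lambda$, we have $-\Lambda M/2\le Y_b\le2M$. Thus $U_b=2M-Y_b$ lies in $[0,3\Lambda M]$. Apply~\eqref{eq:mgf} to $U_b/(3\Lambda M)$ with $s=-1/\Lambda$. By Markov's inequality, with probability at least $1-\delta$,
\[
\frac1B\sum_bU_b\ge\Big(1-\frac1{2\Lambda}\Big)\E[U_1]-\frac{3\Lambda^2ML}{B}.
\]
As $B\ge\Lambda^3L$, this rearranges to
\begin{equation}\label{eq:Y}
\frac1B\sum_bY_b\le\Big(1-\frac1{2\Lambda}\Big)\E[Y_1]+\frac{4M}{\Lambda}\le\lambda\D(Z)+\frac{628\,\eps}{\lambda}.
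\end{equation}

Finally, we account for the runs that are not active. Their losses make up $G-\hat g$, and $(G-4\lambda)_+\le(\hat g-4\lambda)_++(G-\hat g)$. A typical run that is not active has $a\le\tau/(1-4\lambda)$. By Claim~\ref{c:typical} and Markov's inequality, with probability at least $1-\delta$ over all the randomness, at most a $1/m$ fraction of the runs are not typical. Together with~\eqref{eq:linear} and~\eqref{eq:Y}, this shows that with probability at least $1-4\delta$,
\[
\E_z[(G-4\lambda)_+]\le\frac{\hat\tau_\theta}{1-4\lambda}+\frac{628\,\eps}{\lambda}+\frac2m.\qedhere
\]
\end{proof}

\section{Proof of the Leave-One-Out Bound}\label{sec:loo}
We now prove Lemma~\ref{l:loo}. Write $n=n(\omega)$ and $\mu=\mu(\omega)$. Let $T$ be an $\omega$-sample from all $t$ examples, let $f=f_T$, and let $k_i$ be the number of times index $i$ is used in $T$. The vector $(k_1,\dots,k_t)$ is a uniformly random permutation of a fixed vector with sum $m$ and with $t-n\ge m/8$ zeros. Define the weights
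\[
o_i=\frac{t}{t-n}\one[k_i=0]\le8,\qquad w_i=\frac tmk_i.
\]
Both have mean one. Conditioned on $k_i=0$, the sequence $T$ is an $\omega$-sample from the other examples. Therefore
\begin{equation}\label{eq:weights}
g_i=\E[o_i\ell_f(z_i)]\qquad\text{and}\qquad t\tau=\sum_{i=1}^tg_i',\quad\text{where }g_i'=\E[w_i\ell_f^\theta(z_i)].
\end{equation}
We compare $g_i$ with $g_i'$ in two ways. The first is used where $g_i$ is large, and the second where it is small.

\begin{claim}\label{c:large}
For every fixed $Z\subseteq[t]$, we have $\sum_{i\in Z}(g_i-g_i')\le19\sqrt{\mu\Delta|Z|}$.
\end{claim}
\begin{proof}
We use Hoeffding's comparison theorem~\cite{Hoe63} in its vector form \cite[Proposition~A.1.9]{VW96}. It says that the expectation of a convex function of a sum of draws without replacement is at most the corresponding expectation for draws with replacement.

Let $J\subseteq[t]$ be a uniformly random set of a fixed size $qt$. We claim that
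\begin{equation}\label{eq:subset}
\E\sup_{f}\Big|\sum_{i\in Z}(\one[i\in J]-q)\,r_f(z_i)\Big|\le2\sqrt{\Delta q|Z|}.
\end{equation}
Indeed, the comparison theorem lets us replace $J$ by $qt$ independent uniform indices. Symmetrization then introduces random signs at the cost of a factor two. If $K$ of the indices fall in $Z$, then (P1) bounds the signed sum by $\sqrt{\Delta K}$ in expectation over the signs. Since $\E[K]=q|Z|$, this proves~\eqref{eq:subset}.

For $j\ge1$, the set $J_j=\{i:k_i\ge j\}$ is uniformly random of some fixed size $q_jt$. We have
\[
o_i-1=-\frac{t}{t-n}\big(\one[i\in J_1]-q_1\big),\qquad w_i-1=\frac tm\sum_{j\ge1}\big(\one[i\in J_j]-q_j\big).
\]
Since $\ell_f\le r_f\le\ell_f^\theta$, it follows from~\eqref{eq:weights} and~\eqref{eq:subset} that
\[
\sum_{i\in Z}(g_i-g_i')\le\E\sup_f\Big|\sum_{i\in Z}(o_i-w_i)r_f(z_i)\Big|\le\Big(16+2\sum_j\sqrt{q_j}\Big)\sqrt{\Delta|Z|}.
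\]
Finally, Cauchy--Schwarz gives
\[
\Big(\sum_j\sqrt{q_j}\Big)^2\le\frac{\pi^2}6\sum_jj^2q_j\le\frac{\pi^2}{6t}\sum_ik_i^3\le2\mu,
\]
and $16+2\sqrt{2\mu}\le19\sqrt\mu$.
\end{proof}

\begin{claim}\label{c:small}
For every fixed $Z\subseteq[t]$, we have $\sum_{i\notin Z}((1-\eta)g_i-g_i')\le9\mu\Delta/\lambda$.
\end{claim}
\begin{proof}
If $\eta=1$, the left side is at most zero. So assume that $\eta=\lambda\Lambda<1$, and let $\xi_i=(1-\eta)o_i-w_i$. Then $\xi_i\le8$ and $\E[\xi_i]=-\eta$. Since $o_iw_i=0$, we also have $\E[\xi_i^2]\le8+\mu\le9\mu$. Put $s=\eta/(9\mu)$. Using $e^x\le1+x+x^2$ for $x\le1$, we get $\E[e^{s\xi_i}]\le1$.

The $\xi_i$ are a random permutation of fixed numbers. By Hoeffding's comparison theorem, $\E\exp(s\sum_{i\in Q}\xi_i)\le1$ for every fixed $Q\subseteq[t]$. Let $\N$ be given by (P2) for $z_1,\dots,z_t$. By~\eqref{eq:weights} and Jensen's inequality,
\[
\sum_{i\notin Z}((1-\eta)g_i-g_i')\le\E\max_{A\in\N}\sum_{i\notin Z}\xi_i\one_A(z_i)\le\frac{\ln|\N|}{s}\le\frac{9\mu\Delta\Lambda}{\eta}=\frac{9\mu\Delta}{\lambda}.\qedhere
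\]
\end{proof}

To finish the proof, take $Z=\{i:g_i\ge\kappa\}$. The $g_i$ are expectations over $T$, so this set is fixed and both claims apply. We obtain
\[
\sum_i\chi(g_i)=\sum_{i\in Z}(g_i-\lambda)+\sum_{i\notin Z}(1-\eta)g_i\le t\tau+19\sqrt{\mu\Delta|Z|}-\lambda|Z|+\frac{9\mu\Delta}{\lambda}.
\]
By the AM--GM inequality, the two middle terms sum to at most $91\mu\Delta/\lambda$. Dividing by $t$ proves Lemma~\ref{l:loo}.\qed

\section{Conclusions}
We showed that bagging with a learned threshold gives every boosting algorithm a margin bound that matches the lower bound for all algorithms, and that it turns every ERM into an optimal agnostic learner. The logarithmic factors in margin theory can thus be avoided at every noise level, with polylogarithmically many runs of the underlying algorithm.

Several questions remain. We did not optimize the number of bootstrap samples, and it would be interesting to determine how many calls to an ERM an optimal agnostic learner needs. In practice one would prefer to select the threshold from out-of-bag predictions instead of a separate sample, which our analysis does not cover. Finally, our argument relies on a bound on the Rademacher complexity. It therefore leaves open whether general partial concept classes admit optimal learners that are oracle-efficient.

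\end{document}
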